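# The Limits of Accelerating Natural Gradient Ascent under the Riemann-Lipschitz Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized natural gradient ascent (GeNGA) has a convergence guarantee under a Riemann-Lipschitz assumption. With constant $L$ and initial gap $\Delta$, the same analysis shows that $K$ steps find a natural gradient of squared length at most $2L\Delta/(K+1)$. For a concave objective and a constant metric tensor, momentum improves this to $O(L\Delta/K^2)$. We determine how much of this improvement survives, in high dimension, when the metric varies. First, if the metric is available only through local queries, then no deterministic method improves on $2L\Delta/(K+1)$ for concave objectives, not even in the constant. Second, if the metric is known everywhere and its eigenvalues lie in $[1/\kappa,1]$, then the optimal worst-case rate for concave objectives is $\Theta(L\Delta\min\{1/K,\kappa/K^2\})$. This lower bound holds for randomized methods and uses an explicit smooth metric in dimension $O(K^6)$. Both results have counterparts for function values under gradient dominance. Third, the lower bound on the natural gradient persists when the metric is the Fisher information matrix of a known policy class for a continuous-action bandit.

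## 1. Introduction

Natural gradient ascent (NGA) follows the direction of steepest ascent under a metric tensor, $G(x)$, that depends on the current point (Amari, 1998). Thomas (2014) extended it to positive semidefinite tensors, calling the result GeNGA, and analyzed it under a *Riemann-Lipschitz assumption*. This assumption bounds the change in the gradient between any two points using the metric at just one of them. His Theorem 4 concludes that, if the objective is bounded above, the length of the natural gradient has limit inferior zero. The key inequality in its proof gives a rate of order $1/K$ for the squared length.

We ask whether any method can do better under this assumption. For general objectives the order $1/K$ is already optimal when $G=I$ (Carmon et al., 2020). For concave objectives, however, every constant metric permits the rate $1/K^2$ (Kim & Fessler, 2021), which is optimal (Nemirovsky, 1992). One might therefore expect some accelerated form of GeNGA to achieve it too.

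Our first contribution shows that none does. If the metric is learned through local queries, then NGA with step size $1/L$ is exactly minimax optimal among deterministic methods, on concave objectives in dimension at least $2K+2$. So is its linear rate under gradient dominance.

In applications the metric usually comes from a known model, and a method could exploit this knowledge. Our second and main contribution determines, up to an absolute constant, the optimal dimension-free rate for known metrics with eigenvalues in $[1/\kappa,1]$. In the worst case, no randomized method gains more than a constant factor over NGA until it has made about $\kappa$ queries. After that, it is optimal to ignore the metric and use Euclidean momentum. Our third contribution realizes the hard metric, up to scale, as the Fisher information matrix of a policy class.

The closest earlier results concern smoothness relative to a Bregman kernel. Dragomir et al. (2022) ruled out acceleration for Bregman methods that access the kernel through oracles, and Aguirre & Ostrovskii (2026) ruled it out for the entropy kernel. Relative smoothness compares Hessians point by point and does not imply the Riemann-Lipschitz assumption. Other obstructions to acceleration are known for fixed $\ell_p$ norms (Guzmán & Nemirovski, 2015; Diakonikolas & Guzmán, 2021), for geodesic convexity under negative curvature (Hamilton & Moitra, 2021; Criscitiello & Boumal, 2022), and for gradient dominance without concavity (Yue et al., 2023). In our setting the objective is concave in the ordinary sense and every local norm comes from an inner product. To our knowledge, neither the exact optimality nor the dependence on $\kappa$ was known.

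Section 2 states the assumptions and upper bounds. Section 3 treats queried metrics, Section 4 treats known metrics, and Section 5 treats policy search. Section 6 illustrates the main construction, and Section 7 concludes.

## 2. Rates for Natural Gradient Ascent

We wish to maximize $f:\mathbb R^n\to\mathbb R$, starting from $0$. Let $f^*:=\sup f$ and $\|z\|_A:=\sqrt{z^\intercal Az}$. All of our metric tensors are positive definite, so GeNGA coincides with NGA, and our lower bounds also apply to the larger semidefinite class. We write $G$ for $G(x)$ and $M$ for $M(x):=G(x)^{-1}$. The natural gradient is $\widetilde\nabla f(x):=M\nabla f(x)$, and its length is $\|\widetilde\nabla f(x)\|_G=\|\nabla f(x)\|_M$.

**Assumption 1.** $f$ is continuously differentiable and $f^*-f(0)\le\Delta$. •

**Assumption 2 (Riemann-Lipschitz; Thomas, 2014, Assumption 8).** For all $x,z\in\mathbb R^n$,
$$\|\nabla f(x+z)-\nabla f(x)\|_{M(x)}\le L\|z\|_{G(x)}.\quad\bullet$$

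**Assumption 3.** $f$ is concave. •

For statements about function values we add a Polyak-Łojasiewicz inequality in the local norm.

**Assumption 4 (Gradient Dominance).** $\|\nabla f(x)\|_M^2\ge2\mu(f^*-f(x))$ whenever $f(x)\ge f(0)$, where $0<\mu<L$. •

The last assumption limits how much the metric can vary.

**Assumption 5.** $I\preceq M(x)\preceq\kappa I$ for all $x$. •

Assumption 5 implies Assumptions 4, 5, 6, 7, and 9 of Thomas (2014). Together with our Assumption 2, it also implies his Euclidean Lipschitz assumption, since
$$\|\nabla f(x+z)-\nabla f(x)\|_2\le L\|z\|_G\le L\|z\|_2.\tag{1}$$

A *query* at $x$ reveals $f$ and $G$ on an arbitrarily small neighborhood of $x$, and hence their values and all derivatives that exist there. A *$K$-query method* knows the constants in the assumptions, makes $K$ adaptive queries anywhere in $\mathbb R^n$, and outputs a point $\hat x$, which it need not have queried.

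The following upper bounds are direct consequences of known results.

**Theorem 1.** Let Assumptions 1 and 2 hold.

1. NGA with step size $1/L$ gives a $K$-query method with $\|\widetilde\nabla f(\hat x)\|_{G(\hat x)}^2\le2L\Delta/(K+1)$. Under Assumption 4, its $K$ steps multiply $f^*-f$ by at most $(1-\mu/L)^K$.
2. Under Assumptions 3 and 5, some $K$-query method has $\|\widetilde\nabla f(\hat x)\|_{G(\hat x)}^2\le4\kappa L\Delta/(K+1)^2$. If Assumption 4 also holds, then $O(\sqrt{\kappa L/\mu})$ queries suffice to halve the initial gap.

*Proof.* Let $x_1=0$ and $x_{i+1}=x_i+\widetilde\nabla f(x_i)/L$. Integrating Assumption 2 along a step, as in Thomas's proof, gives
$$f(x_{i+1})\ge f(x_i)+\frac1{2L}\|\nabla f(x_i)\|^2_{M(x_i)}.$$
This implies the linear rate. Summing it shows that one of $x_1,\dots,x_{K+1}$ meets the gradient bound. The method tests the first $K$ of them and outputs $x_{K+1}$ if all fail.

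For the second part, $\nabla f$ is $L$-Lipschitz by (1). For such concave $f$, the method of Kim & Fessler (2021, Theorem 6.1) attains $\|\nabla f(\hat x)\|_2^2\le4L\Delta/(K+1)^2$ with $K$ gradients. The gradient bound follows because $\|\cdot\|_M^2\le\kappa\|\cdot\|_2^2$.

Under Assumption 4, the Euclidean gradient flow from $0$ satisfies $\frac{\mathrm d}{\mathrm dt}\sqrt{f^*-f}\le-\sqrt{\mu/(2\kappa)}\,\|\nabla f\|_2$ while $f<f^*$. It therefore converges to a maximizer $x^*$ with $\|x^*\|_2^2\le2\kappa(f^*-f(0))/\mu$ (cf. Karimi et al., 2016). The accelerated gradient method has error $O(L\|x^*\|_2^2/K^2)$ (Nesterov, 2004), which gives the last claim. □

Replacing $(f(x),G(x))$ by $(af(x/a'),G(x/a'))$, with $a,a'>0$, lets us give $L$ and $\Delta$ any positive values. This rescaling preserves $\kappa$, $\mu/L$, and $\|\nabla f\|_M^2/(L\Delta)$, so the lower bounds only need to control these ratios.

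Both constructions use the soft threshold $\sigma_a(t):=\operatorname{sgn}(t)(|t|-a)_+$, applied coordinatewise to vectors. They also use a fixed $C^\infty$ function $\psi:\mathbb R\to[0,1]$ with $\psi(t)=0$ for $|t|\le2$ and $\psi(t)=1$ for $|t|\ge3$.

## 3. Exact Optimality When the Metric Is Queried

We first show that both bounds for NGA in Theorem 1 are exact. The objective is a variant of Nesterov's (2004) chain quadratic, and the adversary is a resisting oracle (Nemirovsky & Yudin, 1983). The new ingredient is the metric, which inverts the curvature of the part of the chain that has been reached.

**Theorem 2.** Let $K\ge1$, $n\ge2K+2$, $L,\Delta>0$, and $\eta\in(0,1)$. For every deterministic $K$-query method there are an $f$ and a $C^\infty$ positive definite $G$ satisfying Assumptions 1, 2, and 3 such that
$$\|\widetilde\nabla f(\hat x)\|^2_{G(\hat x)}\ge(1-\eta)\frac{2L\Delta}{K+1}.$$
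For every $\mu\in(0,L)$ there is also a pair, with $G$ again $C^\infty$ and positive definite, that satisfies Assumptions 1–4 and
$$f^*-f(\hat x)\ge(1-\eta)(1-\mu/L)^K(f^*-f(0))>0.$$

*Proof.* Let $T:=K+1$. Fix $\delta>0$ and weights $m_1,\dots,m_T>0$, and let $\underline m:=\min_km_k$. For orthonormal vectors $u_1,\dots,u_T$, define
$$y_k:=u_k^\intercal x,\qquad y_{T+1}:=0,\qquad\phi_k:=y_k-y_{k+1},\qquad w_k:=u_1+\dots+u_k.$$
Let $D$ be the matrix of the map $x\mapsto(\phi_k)_{k\le T}$. Then $\|D\|_2\le2$ and $Dw_k=e_k$. Set
$$f(x):=\sum_{k=1}^T\Big(\phi_k-\frac{\sigma_{6\delta}(\phi_k)^2}{2m_k}\Big),\qquad M(x):=\delta I+\sum_{k=1}^Tm_ka_kw_kw_k^\intercal,$$
where $a_1:=1$ and $a_k:=1-\prod_{l=k-1}^T(1-\psi(y_l/\delta))$ for $k\ge2$. The function $f$ is concave, with $f(0)=0$ and $f^*=\sum_k(m_k/2+6\delta)$. Its gradient is $D^\intercal r$, where $r_k:=1-\sigma_{6\delta}(\phi_k)/m_k$.

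*The Riemann-Lipschitz constant.* We have $\nabla f(x+z)-\nabla f(x)=-D^\intercal EDz$ for a diagonal $E$ with $0\le E_{kk}\le1/m_k$. Since $DMD^\intercal=\delta DD^\intercal+\operatorname{diag}(m_ka_k)$,
$$\|M^{1/2}D^\intercal EDM^{1/2}\|_2=\|E^{1/2}DMD^\intercal E^{1/2}\|_2\le1+4\delta/\underline m=:L_0.$$
So Assumption 2 holds with constant $L_0$.

*The gradient and the gap.* Let $j\le T+1$ be the least index such that $|y_k|<3\delta$ for all $k\ge j$. Then $r_k=1$ for $j\le k\le T$, and $a_k=1$ for $k\le\min\{j,T\}$. Hence
$$\|\nabla f(x)\|_M^2\ge\sum_{k\le\min\{j,T\}}m_kr_k^2.\tag{2}$$
The $k$th term of $f$ falls short of its maximum by $m_kr_k^2/2+[6\delta-\phi_k+\sigma_{6\delta}(\phi_k)]$. The bracket lies in $[0,12\delta]$ and vanishes unless $r_k\ge1$. Therefore
$$\frac12\sum_km_kr_k^2\le f^*-f(x)\le\frac{1+24\delta/\underline m}2\sum_km_kr_k^2.\tag{3}$$

*The adversary.* Denote the queries by $x_1,\dots,x_K$, and let $x_T:=\hat x$. Once $x_i$ is announced, choose $u_i$ orthogonal to $x_1,\dots,x_i$ and $u_1,\dots,u_{i-1}$. This is possible because $n\ge2T$. At $x_i$ we then have $y_k=0$ for all $k\ge i$. Near $x_i$, it follows that $a_k=0$ for $k>i$ and that $f=y_1-\sum_{k<i}\sigma_{6\delta}(\phi_k)^2/(2m_k)$. So the answer to query $i$ depends only on $u_1,\dots,u_i$, and the construction is consistent. At $\hat x$ we have $y_T=0$, so $j\le T$ and $r_j=r_T=1$.

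*The weights.* Take all $m_k=1$. By (2), $\|\nabla f(\hat x)\|_{M(\hat x)}^2\ge1$, while $L_0f^*\to T/2$ as $\delta\to0$. This proves the first claim.

For the second, take $\rho\in(\mu/L,1)$, $m_k=\rho(1-\rho)^{k-1}$ for $k<T$, and $m_T=(1-\rho)^K$. Then $\sum_{k\ge j}m_k=(1-\rho)^{j-1}\le m_j/\rho$ for $j\le T$. By (2), $\sum_km_kr_k^2\le\|\nabla f(x)\|_M^2/\rho$ at every $x$. By (3), Assumption 4 holds with constant $\mu_0:=\rho/(1+24\delta/\underline m)$, and
$$f^*-f(\hat x)\ge\frac{m_T}2=\frac{(1-\rho)^K}{1+12\delta T}\,(f^*-f(0)).$$
Choose $\rho$ close to $\mu/L$. Then choose $\delta$ small enough that $\mu_0/L_0\ge\mu/L$ and the claimed inequality holds. □

## 4. The Optimal Rate When the Metric Is Known

The metric in Section 3 encodes the hidden chain, so a method that knew it everywhere could read off a maximizer. We now use one metric that is hard for a whole family of objectives and carries no information about which was chosen. Let
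$$\Gamma(K,\kappa):=\min\{1/K,\ \kappa/K^2\}.$$

**Theorem 3.** Let $K\ge1$, $\kappa\ge1$, and $L,\Delta>0$. There exist

- a dimension $n=O(K^6)$,
- a $C^\infty$ metric tensor $G$ on $\mathbb R^n$ satisfying Assumption 5, and
- a finite family of objectives satisfying Assumptions 1–4 with $\mu=10^{-7}L\,\Gamma(K,\kappa)$,

with the following property. If $f$ is drawn uniformly from the family, then every randomized $K$-query method, even one that knows $G$, satisfies
$$\|\widetilde\nabla f(\hat x)\|^2_{G(\hat x)}\ge10^{-7}L\Delta\,\Gamma(K,\kappa)\qquad\text{and}\qquad f^*-f(\hat x)>\tfrac12(f^*-f(0))$$
with probability at least $0.99$.

By Theorems 1 and 3, the optimal dimension-free rate for the squared length of the natural gradient is $\Theta(L\Delta\,\Gamma(K,\kappa))$. Under gradient dominance with $L/\mu\ge10^7$, the number of queries needed to halve the gap is $\Theta(\min\{L/\mu,\sqrt{\kappa L/\mu}\})$. We have not optimized the constants.

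Throughout the proof,
$$T:=2K+1,\qquad R:=200T^2,\qquad B:=10^4TR^2,\qquad n:=TB.$$

### 4.1. The Metric

Partition the coordinates into blocks $I_1,\dots,I_T$ of size $B$. In this section $x_i$ denotes a coordinate of $x$. For $i\in I_k$, let $s_i:=x_i+10k$ and $\psi_i:=\psi(x_i)$. With $q(t):=e^{-t^2/2}$, define
$$N(x)_{ij}:=\psi_i\psi_j\,q(s_i-s_j),\qquad\gamma(x):=\prod_{k=1}^T\Big(1-\psi\Big(\sum_{i\in I_k}\psi_i\Big)\Big),$$
and
$$M(x):=I+\beta\gamma(x)N(x),\qquad\beta:=\min\Big\{1,\frac{\kappa-1}{3T}\Big\}.$$
Under this metric it is cheap to move large coordinates together when their values $s_i$ are close. The factor $\gamma$ turns this effect off if some block has many large coordinates.

For fixed $x$ and any $\xi\in\mathbb R^n$, let $h_\xi(t):=\sum_j\xi_j\psi_jq(t-s_j)$, so that $(N\xi)_i=\psi_ih_\xi(s_i)$.

**Lemma 1.** $N$ is positive semidefinite, and $\max\{|h_\xi(t)|,|h_\xi'(t)|\}\le\|\xi\|_N\le\|\xi\|_1$ for all $t$.

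*Proof.* Let $Z$ be standard normal, let $\mathrm i$ be the imaginary unit, and let $W:=\sum_j\xi_j\psi_je^{-\mathrm is_jZ}$. Then $\xi^\intercal N\xi=\mathbb E|W|^2\le\|\xi\|_1^2$ and $h_\xi(t)=\mathbb E[e^{\mathrm itZ}W]$. Apply the Cauchy-Schwarz inequality, using $\mathbb EZ^2=1$ for the derivative. □

If $\gamma(x)>0$, then $\sum_{i\in I_k}\psi_i<3$ for every $k$, and so $\operatorname{tr}N<3T$. Hence, for all $x$,
$$I\preceq M(x)\preceq\min\{\kappa,4T\}\,I.\tag{4}$$

### 4.2. The Objectives

An objective is specified by one hidden coordinate $c_k\in I_k$ in each block. Let $O$ be the set of all other coordinates. Write $y_k:=x_{c_k}$, $y_{T+1}:=0$, and $t_k:=y_k+10k$. Following Guzmán & Nemirovski (2015), we smooth a minimum of shifted coordinates:
$$S(x):=\min_p\Big\{\sum_{k=1}^{T+1}p_kt_k+\tfrac12\|p\|_2^2\Big\}-\tfrac{21}2,$$
where $p$ ranges over the probability simplex. The minimizer is the Euclidean projection of $-t$ onto the simplex. That is, $p_k=(\lambda-t_k)_+$, where $\lambda$ makes the entries sum to one.

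The function $S$ is concave and continuously differentiable, with $\nabla S=\sum_{k\le T}p_ke_{c_k}$ and $S(0)=0$. For every $k\le T+1$ we have $S\le t_k-10$ and $\lambda\le t_k+1$. The latter gives
$$k<l\ \text{ and }\ |y_k|,|y_l|\le4\quad\Longrightarrow\quad p_l=0,\tag{5}$$
because then $t_l\ge t_k+2>\lambda$.

We add a penalty on the coordinates in $O$, and we make the objective uninformative far from the origin. Let $\chi$ be the convex function with $\chi(0)=0$ and $\chi'(u)=\min\{u_+,1\}$. Let $\langle x\rangle:=\sqrt{T^2+\|x\|_2^2}$ and $r:=\|\sigma_1(x_O)\|_2$. Define
$$H:=\chi(r),\qquad F:=S-H,\qquad b(x):=10T+3R-3\langle x\rangle,$$
$$f:=F-T\chi\Big(\frac{F-b}T\Big).$$

Since $r$ is the distance from $x_O$ to a cube, $H$ is convex. Its gradient is supported on $O$, where it equals $\sigma_1(x_O)/\max\{1,r\}$. Thus $F$ is concave, with $F(0)=0$, $F\le10T$, and $\|\nabla F\|_2\le2$. The map $(F,b)\mapsto f$ is concave and nondecreasing in each argument, so $f$ is concave. With $\zeta:=\chi'((F-b)/T)\in[0,1]$,
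$$\nabla f(x)=(1-\zeta)(\nabla S-\nabla H)-3\zeta\,x/\langle x\rangle.\tag{6}$$
The bounds $-2\|x\|_2\le F\le10T$ give
$$\zeta>0\ \Longrightarrow\ \langle x\rangle>R,\qquad\quad\|x\|_2>4R\ \Longrightarrow\ \zeta=1\ \text{ and }\ f=b+T/2<0.\tag{7}$$
In particular, $f(0)=0$. The point with $y_1=\dots=y_T=11T$ and $x_O=0$ has $p_{T+1}=1$ and $\langle x\rangle\le R$, so $f^*=10T$.

### 4.3. The Riemann-Lipschitz Constant

**Lemma 2.** Every objective in the family satisfies Assumption 2 with $L=150$.

*Proof.* Fix $x$ and $z$. The quantities $M$, $N$, $\gamma$, $\psi_i$, and $s_i$ are evaluated at $x$ throughout, and a superscript $+$ marks evaluation at $x+z$. Let $\ell:=\|z\|_G$ and $\xi:=Gz$, so that $\ell^2=\|\xi\|_2^2+\beta\gamma\|\xi\|_N^2$. With $h:=\beta\gamma h_\xi$, Lemma 1 gives
$$z_i=\xi_i+\psi_ih(s_i),\qquad\|\xi\|_2\le\ell,\qquad|h|\le\ell,\qquad|h'|\le\ell.\tag{8}$$
In particular, $\|z\|_\infty\le2\ell$.

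*The term $S$.* Let $d:=p^+-p$ and $g:=\nabla S^+-\nabla S$. We show that $\|g\|_M\le11\ell$. If $\ell\ge1/2$, this follows from $\|g\|_M^2\le\|d\|_2^2+\|d\|_1^2\le6$.

Suppose that $\ell<1/2$. Let $j\le T+1$ be the least index with $|y_j|<3$, and let $A:=\{j\}\cup\{k:|y_k|\ge3\}$. Since $\|z\|_\infty<1$, (5) shows that $p$ and $p^+$ are supported on $A$. They are therefore the projections of $-t$ and $-t^+$ onto the simplex over $A$. Notice that $\psi(y_k)=1$ for $k\in A\setminus\{j\}$.

For $k\in A$, define $\tilde t_k:=t_k+h(\max\{t_k,\lambda\})$. The map $u\mapsto u+h(u)$ is increasing, so $(\lambda+h(\lambda)-\tilde t_k)_+=p_k$. Thus $p$ is also the projection of $-\tilde t$. With the convention $\xi_{c_{T+1}}:=0$, (8) gives
$$t_k^+-\tilde t_k=\xi_{c_k}+\big[h(t_k)-h(\max\{t_k,\lambda\})\big]-(1-\psi(y_k))h(t_k).$$
The bracket has magnitude at most $\ell p_k$, and the last term vanishes unless $k=j$. So each of the three terms has Euclidean norm at most $\ell$ on $A$. Projections are nonexpansive, and hence $\|d\|_2\le3\ell$.

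Next, since $\sum_kd_k=0$,
$$\|g\|_N^2=\sum_{k\in A}d_k\psi(y_k)h_g(t_k)=\sum_{k\in A}d_k\big(h_g(t_k)-h_g(\lambda)\big)-d_j(1-\psi(y_j))h_g(t_j).$$
By Lemma 1,
$$\|g\|_N\le\sum_k|d_k|\,|t_k-\lambda|+|d_j|.$$
Indices with $p_k>0$ have $|t_k-\lambda|=p_k$, so they contribute at most $\|d\|_2\le3\ell$ to the sum. For the other indices, note that $\lambda^+\le\lambda+\|z\|_\infty$, since otherwise the entries of $p^+$ would sum to more than one. If $p_k=0<p_k^+$, then
$$\lambda\le t_k<\lambda^++\|z\|_\infty\le\lambda+4\ell,$$
so these indices contribute at most $4\ell$. Therefore $\|g\|_N\le10\ell$ and $\|g\|_M\le\sqrt{9+100}\,\ell\le11\ell$.

*The term $H$.* Let $\bar r:=\max\{1,r\}$. We claim that the principal submatrix $M_{OO}$ has norm at most $12\bar r$. This is clear if $\gamma=0$. Otherwise each block has $\sum_{i\in I_k}\psi_i<3$. Also, $|s_i-10k|\le1+r$ for $i\in O\cap I_k$. So for any real $s$,
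$$\sum_{i\in O}\psi_iq(s-s_i)\le3\sum_kq\big((|s-10k|-1-r)_+\big)\le3\Big(1+\frac{1+r}5+2\sum_{m\ge0}q(10m)\Big)\le10+r.$$
This bounds the row sums of the nonnegative symmetric matrix $N_{OO}$, and the claim follows.

Consequently, $\|v\|_M\le\sqrt{12\bar r}\,\|v\|_2$ for every $v$ supported on $O$. Extending $z_O$ by zeros, we have $\|z_O\|_2^2=z_O^\intercal z\le\|z_O\|_M\,\ell$, and so $\|z_O\|_2\le\sqrt{12\bar r}\,\ell$. With $a:=\sigma_1(x_O)$,
$$\nabla H^+-\nabla H=\frac{a^+-a}{\bar r}+\frac{a^+}{\bar r^+}\cdot\frac{\bar r-\bar r^+}{\bar r},$$
which has Euclidean norm at most $2\|z_O\|_2/\bar r$. Combining these bounds gives $\|\nabla H^+-\nabla H\|_M\le24\ell$.

*The remaining terms.* By (6),
$$\nabla f^+-\nabla f=(1-\zeta^+)(\nabla F^+-\nabla F)+\zeta^+(\nabla b^+-\nabla b)+(\zeta^+-\zeta)(\nabla b-\nabla F).$$
The first term has $M$-norm at most $35\ell$. The map $\nabla b$ is $(3/T)$-Lipschitz, $\|\nabla b-\nabla F\|_2\le5$, and $\zeta$ is $(5/T)$-Lipschitz. So the other two terms have total Euclidean norm at most $28\|z\|_2/T$. Using (4) twice, their $M$-norm is at most $112\ell$. The total is at most $147\ell$. □

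### 4.4. Points with a Small Natural Gradient

Let $\bar\beta:=\min\{1,\kappa/(3T)\}$, and notice that $\bar\beta\le\beta+1/T$. Define $\epsilon=\epsilon(x)\ge0$ by $\|\nabla f(x)\|_M^2=\bar\beta\epsilon^2$.

**Lemma 3.** If $\epsilon\le1/10$, then $\zeta<1$, $p_{T+1}>0$, and $f^*-f(x)\le19T\epsilon^2$.

*Proof.* Let $g:=\nabla f(x)$, so that $\|g\|_2\le\epsilon$, and let $\pi:=\sum_{k\le T}p_k$. Since $\lambda\le10T+11$,
$$y_k\le11T+(t_k-\lambda)\quad\text{for all }k\le T.\tag{9}$$

We first bound $\zeta$. By (9), $x^\intercal\nabla S\le11T\pi$. Also, $x^\intercal\nabla H\ge0$. If $\zeta>0$, then $\langle x\rangle>R$ and $\|x\|_2^2\ge\frac23\langle x\rangle^2$, so (6) gives
$$-\epsilon\langle x\rangle\le x^\intercal g\le11T\pi-2\zeta\langle x\rangle.$$
In all cases, therefore,
$$\zeta\le\epsilon/2+\pi/30\le1/12.\tag{10}$$

On $O$, each nonzero entry of $\nabla H$ has the sign of the corresponding entry of $x$. So (6) gives $(1-\zeta)\min\{1,r\}\le\epsilon$, and hence $r\le2\epsilon$ and $H\le2\epsilon^2$. It follows that $\psi_i=0$ on $O$ and that $\gamma=1$. At most $T$ of the $\psi_i$ are nonzero, so $h_g(\lambda)^2\le T\|g\|_2^2$. Together with Lemma 1, this gives $(\beta+1/T)h_g(\lambda)^2\le\|g\|_M^2$. Thus
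$$\epsilon\ge h_g(\lambda)=\sum_{k\le T}\psi(y_k)\,q(\lambda-t_k)\Big((1-\zeta)p_k-\frac{3\zeta y_k}{\langle x\rangle}\Big).\tag{11}$$

We bound the right side from below. If $p_k>0$, then $q(\lambda-t_k)\ge e^{-1/2}>0.6$. By (5), at most one such $k$ has $|y_k|<3$, and all the others have $\psi(y_k)=1$. For the exceptional index, (6) and (7) give
$$(1-\zeta)p_k\le\epsilon+9\zeta/R\le\epsilon+\zeta/20.$$
By (9), $y_kq(\lambda-t_k)\le12T$ for every $k\le T$. So the subtracted terms in (11) total at most $36T^2\zeta/R=0.18\zeta$. Hence
$$\epsilon\ge0.6\Big(\frac{11}{12}\pi-\epsilon-\frac\zeta{20}\Big)-0.18\zeta.$$
Substituting (10) gives $0.543\pi\le1.705\epsilon$. Therefore $\pi\le4\epsilon<1$, and (10) gives $\zeta\le\epsilon$.

Now $p_{T+1}=1-\pi>0$, so $\lambda=10T+11-\pi$. From $S=\lambda-\frac12\|p\|_2^2-\frac{21}2$ we obtain
$$10T-S=\tfrac12\pi^2+\tfrac12\sum_{k\le T}p_k^2\le16\epsilon^2.$$
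Since $\zeta<1$, we have $F-f=T\zeta^2/2$. Thus $f^*-f\le(16+2+T/2)\epsilon^2\le19T\epsilon^2$. □

### 4.5. Proof of Theorem 3

Assumptions 1, 2, 3, and 5 hold with $L=150$ and $\Delta=10T$. If $f(x)\ge0$, then $f^*-f(x)\le1000T\epsilon^2$. This follows from Lemma 3 when $\epsilon\le1/10$, and from $f^*=10T$ otherwise. So Assumption 4 holds with constant $\mu_0:=\bar\beta/(2000T)$.

It remains to show that queries reveal the hidden coordinates one at a time. We use the standard simulation argument for randomized methods (e.g., Carmon et al., 2020). For $j\le T$, define $f_j$ in the same way as $f$, but restrict $p$ to be supported on $\{1,\dots,j\}$ and replace $O$ by the complement of $\{c_1,\dots,c_j\}$. Then $f_j$ depends only on $c_1,\dots,c_j$, and (7) holds for it too.

Call $x$ *$j$-safe* if $\|x\|_2>5R$, or if $|y_k|<1/2$ for all $k\ge j$. If $x$ is $j$-safe, then $f=f_j$ on the Euclidean ball of radius $1/2$ around $x$. In the first case this follows from (7). In the second it follows from (5) and the fact that $\sigma_1$ vanishes on $[-1,1]$.

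Draw the $c_k$ independently and uniformly, and simulate the method by answering its $j$th query with $f_j$. Let $x^{(1)},\dots,x^{(K)}$ be the simulated queries and $x^{(K+1)}$ the simulated output. The point $x^{(j)}$ depends only on the method's random seed and on $c_1,\dots,c_{j-1}$. If $\|x^{(j)}\|_2\le5R$, then at most $100R^2$ of its coordinates have magnitude at least $1/2$. So it fails to be $j$-safe with probability at most $100R^2/B=1/(100T)$. Since $K+1\le T$, with probability at least $0.99$ every $x^{(j)}$ is $j$-safe. On this event, induction on $j$ shows that the simulated and true runs coincide.

The output is then $(K+1)$-safe. There are two cases.

- If $\|\hat x\|_2>5R$, then $\zeta=1$ and $f(\hat x)<0$ by (7).
- If $|y_{K+1}|<1/2$, then $p_{T+1}=0$ by (5), and $f(\hat x)\le t_{K+1}-10<10K+1<f^*/2$.

In both cases more than half of the gap remains, and Lemma 3 gives
$$\|\nabla f(\hat x)\|^2_{M(\hat x)}>\bar\beta/100.\tag{12}$$
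Finally, $T\le3K$ implies $\bar\beta/T\ge\Gamma(K,\kappa)/27$. So both $\mu_0/L$ and $\bar\beta/(100L\Delta)$ are at least $10^{-7}\Gamma(K,\kappa)$. Rescaling completes the proof. □

## 5. Natural Policy Gradient Methods

In policy search, the objective is an expected reward, $J(\theta)$, and the metric is the Fisher information matrix of the policy (Kakade, 2002). Thomas (2014, Section 6.5) showed that this structure does not prevent divergence. We show that it does not restore acceleration either.

**Theorem 4.** Let $K\ge1$ and $\kappa\ge1$. There exist $L,\Delta>0$, a policy class for a continuous-action bandit with $O(K^6)$ parameters, and a finite family of Lipschitz reward functions such that:

1. The Fisher information matrix, $\mathcal F(\theta)$, is smooth, and a constant multiple of it satisfies Assumption 5.
2. Each expected reward $J$ satisfies Assumptions 1, 2, and 3 with metric $\mathcal F$.
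3. If the reward is drawn uniformly from the family, then every randomized method that knows the policy class and makes $K$ exact queries to $J$ outputs, with probability at least $0.99$, a point with
$$\|\widetilde\nabla J(\hat\theta)\|^2_{\mathcal F(\hat\theta)}\ge10^{-8}L\Delta\,\Gamma(K,\kappa).$$

*Proof.* Take $f$ and $G$ from Section 4, before rescaling. Let $U\in\mathbb R^n$ have independent coordinates with density proportional to $\exp(-1/(1-u^2))$ on $(-1,1)$. For $\omega>0$, the location family $\theta+\omega U$ has Fisher information matrix $\iota\omega^{-2}I$, where $\iota$ is a finite constant. Let $J(\theta):=\mathbb Ef(\theta+\omega U)$, which is smooth and concave.

The entries of $M$ have bounded derivatives, and $M\succeq I$. So, for small $\omega$, we have $\frac12M(\theta)\preceq M(\theta+\omega U)\preceq2M(\theta)$ for all $\theta$ and $U$. Averaging Lemma 2 over $U$ shows that $(J,G)$ satisfies Assumption 2 with constant $300$. Since $f$ and $\nabla f$ are globally Lipschitz, we can also take $\omega$ small enough that $\omega\sqrt n<1/2$ and
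$$\sup J-J(0)\le11T,\qquad\|\nabla J(\theta)-\nabla f(\theta)\|_{M(\theta)}\le\sqrt{\bar\beta}/20\quad\text{for all }\theta.$$

The answer to a query of $J$ at $\theta$ is determined by $f$ on the ball of radius $1/2$ around $\theta$. The simulation in Section 4.5 therefore applies unchanged. By (12), $\|\nabla J(\hat\theta)\|_{M(\hat\theta)}^2\ge\bar\beta/400$ with probability at least $0.99$. Moreover, $\bar\beta/400\ge10^{-8}\cdot300\cdot11T\cdot\Gamma(K,\kappa)$.

We now construct the policy. For $C>\kappa\iota\omega^{-2}$, the tensor $CG-\iota\omega^{-2}I$ is smooth and positive definite. Every $C^\infty$ Riemannian manifold has a $C^\infty$ isometric immersion into some Euclidean space (Nash, 1956). So there is a smooth $\Phi:\mathbb R^n\to\mathbb R^m$ whose Jacobian satisfies $(D\Phi)^\intercal D\Phi=CG-\iota\omega^{-2}I$.

The policy selects an action $(a,a')$, where $a=\theta+\omega U$ and, independently, $a'\sim\mathcal N(\Phi(\theta),I)$. The reward is $f(a)$. The policy does not depend on the hidden coordinates, its expected reward is $J$, and its Fisher information matrix is $\mathcal F=CG$. Replacing $G$ by $CG$ divides both the Riemann-Lipschitz constant and the squared length of the natural gradient by $C$. The theorem follows with $L=300/C$ and $\Delta=11T$. □

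## 6. Examples

Two computations with the instance of Section 4 show why familiar approaches to acceleration fail. For $j<T$, let $x^{[j]}$ be the point with $y_k=10(j+1-k)-1$ for $k\le j$ and all other coordinates zero. There, $t_1=\dots=t_j$, the vector $p$ is uniform on $\{1,\dots,j\}$, and $f=S$ nearby. Let $u:=\sum_{k\le K}e_{c_k}$.

### 6.1. Spreading the Gradient

A method that has found $K$ hidden coordinates can make the Euclidean gradient small by spreading it over them. At $x^{[K]}$ we have $\nabla f=u/K$ and $\|\nabla f\|_2^2=1/K$. However, these coordinates share the same value of $s_i$, so $M=I+\beta uu^\intercal$ and $\|\nabla f\|_M^2=1/K+\beta$. The metric adds the pieces of the gradient back together, although it was defined without knowing which coordinates are hidden.

### 6.2. Freezing the Metric

One might instead freeze the metric at $x^{[K]}$ and run an accelerated method in the resulting norm. In that norm, $u$ has squared length $K/(1+\beta K)$. At $x^{[2K]}$, the second derivative of $f$ along $u$ is $-(K-K^2/(2K))=-K/2$. So the global smoothness constant in the frozen norm is at least $(1+\beta K)/2$, which has order $\min\{K,\kappa\}$. This is the factor by which Theorem 3 exceeds the accelerated rate.

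## 7. Conclusion and Future Work

Under the Riemann-Lipschitz assumption, concavity does not improve the dimension-free worst-case rate of natural gradient ascent. With a queried metric, NGA with step size $1/L$ is exactly optimal among deterministic methods. With a known metric whose eigenvalues lie in $[1/\kappa,1]$, the better of NGA and Euclidean acceleration is optimal up to a constant, even among randomized methods.

Our known metrics are built for a given $K$ and $\kappa$, and our policy class is artificial. The results therefore leave room for acceleration under particular metrics, such as the Fisher information matrices of standard policy classes. We also do not know the smallest dimension in which Theorem 3 holds, or the exact minimax constant when the metric is known.
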